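\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\Vert #1 \Vert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\begin{document}
\title{Minimax Distributed Estimation over Directed Graphs under Sensor Spoofing, with Bit-Rate Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ labelled agents on a known, strongly connected digraph. They track a parameter in $\R^M$ that moves by at most $\delta(t)$ at step $t$. At every step an adversary spoofs up to $f<N/2$ sensors, and the others read the parameter exactly. We determine the minimax error of each agent $i$. It equals the drift bound summed over the last $r_i$ steps, where $r_i-1\le 2f$ is the hop distance from the agent's $(2f+1)$-st nearest sensor. For $\delta(t)=(1+t)^{-\theta_1}$ the optimal error is thus asymptotic to $r_it^{-\theta_1}$, whereas the previous guarantee covered only exponents below $\theta_1$. We then limit each agent to $b$ bits per step, assuming known bounds on the initial value and the drift, with $\delta(t+1)/\delta(t)\to1$. An asymptotic error of $O(r_i+fM/b)\,\delta(t)$ is achievable, so one bit per step gives the optimal exponent. For $b\ge 2f+1$ the excess over $r_i\delta(t)$ decays exponentially in $b/(fM)$. For deterministic algorithms with $b\ge M$, $f\ge40$ and $3\le r_i\le f/4$, a family of large digraphs shows that both bounds are tight, up to absolute constants in front and in the exponent. On bidirectional networks, in contrast, $O(M+\log f)$ bits bring the asymptotic error within a factor $3$ of the optimum.
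\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{ensor} networks often monitor a quantity that changes while it is being estimated. Their links may be one-way and slow, and some sensors may be fed false signals. A spoofed agent still computes and communicates correctly, but no agent can trust a single reading. It must wait for confirmation from other agents, and the quantity keeps moving during the wait. This paper asks how much accuracy is necessarily lost in this way.

For a static parameter on an undirected graph, Chen, Kar and Moura \cite{SIU} showed that saturated innovations give polynomial convergence when fewer than half of the sensors are attacked. They obtained exponential convergence for attacked fractions below $3/10$ in \cite{CSIU}, and treated noisy heterogeneous sensors in \cite{SAGE}. For linear dynamical systems, He et al.\ \cite{He} bounded the error of a saturation-based filter on undirected graphs, and Mao and Tabuada \cite{Mao} tracked the state from compressed measurements. Mitra et al.\ \cite{Mitra} designed observers, including Byzantine-resilient ones, around the age of the information held by each agent. The works \cite{SAGE,He,Mao,Mitra} allow more general sensors than we do. To our knowledge, none of these results identifies the least possible tracking error under spoofing, or its dependence on the bit rate.

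The closest work is that of Bhattacharyya, Rokade and Kalaimani \cite{REWB}, whose model we adopt. The network is a strongly connected digraph, the attacked minority may change at every step, and the parameter is bounded, with increments at most $(1+t)^{-\theta_1}$. Their main theorem states that the Resilient Estimation through Weight Balancing (REWB) algorithm has error $o(t^{-\delta_1})$ for $\delta_1\le\alpha_1-\beta_1$. The step-size exponents satisfy $0<\beta_1<\alpha_1<\theta_1$, so $\delta_1<\theta_1$. The messages are real vectors, and no lower bound is given.

Our contributions are the following.
\begin{itemize}
\item We find the exact minimax error of every agent on every strongly connected digraph (Theorem~\ref{thm:exact}). Under the hypotheses of \cite{REWB} it is asymptotic to $r_it^{-\theta_1}$, where $r_i\le2f+1$ whatever the size of the network.
\item With $b\ge1$ bits per step we keep the optimal exponent, with constant $O(r_i+fM/b)$. For $b\ge2f+1$ the constant approaches $r_i$ exponentially fast in $b/(fM)$ (Theorem~\ref{thm:bits}).
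\item For deterministic algorithms on worst-case digraphs, in the parameter range of Theorem~\ref{thm:converse}, this dependence on $b/(fM)$ is unavoidable. In effect the attack divides the bit rate by $f$. This does not happen on bidirectional networks (Proposition~\ref{prop:bidir}).
\item For unlimited messages, we characterise the guarantees that can be given simultaneously for all attack sizes up to $f$ (Proposition~\ref{prop:profile}).
\end{itemize}
These algorithms use agent labels and forwarding tables computed from the graph, which the REWB update does not need. We therefore also show that the REWB recursion itself attains the exponent $\theta_1$ after retuning (Proposition~\ref{prop:rewb}).

Several ingredients are known. Decoding from $2f+1$ sensors, and confusing a decoder that has only $2f$, are standard in secure estimation \cite{Fawzi}. Forwarding the nearest sources in order of rank comes from the source detection algorithm of Lenzen and Peleg \cite{LP}. Our quantiser combines colouring for a decoder with side information \cite{Wit,Davies} with the usual shrinking range \cite{TM}. Its inputs are aggregated by the selection rule of Nemirovski and Yudin, in the form given in \cite{HS}. The converse is a fooling argument that exploits unknown overlaps, in the spirit of deterministic lower bounds for counting distinct elements \cite{AMS}.

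\textit{Notations.} $\nrm{\cdot}$ is the Euclidean or spectral norm, $\nrm{\cdot}_F$ is the Frobenius norm, and $\one$ is the all-ones vector. We write $[K]=\{1,\dots,K\}$.

Section~\ref{sec:PF} formulates the problem. Section~\ref{sec:results} gives the algorithms and results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:PF}
\subsection{System Model}
The agents are the vertices of a digraph $\Gamma$ on $[N]$. Let $d(j,i)$ be the least number of links on a directed path carrying information from $j$ to $i$. The \emph{latency} from $j$ to $i$ is $\ell(j,i)=1+d(j,i)$.

\begin{assumption}\label{as:graph}
$\Gamma$ is strongly connected.
\end{assumption}

Agent $i$ reads $y_i(t)\in\R^M$ at each step $t\ge0$. For a fixed integer $1\le f<N/2$, there are unknown sets $\mathcal B_t$ of attacked agents such that
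\begin{equation}\label{eq:attack}
|\mathcal B_t|\le f,\qquad y_i(t)=\theta^*(t)\ \text{ for } i\notin\mathcal B_t .
\end{equation}
Agents outside $\mathcal B_t$ are called \emph{good} at time $t$. Attacked readings are arbitrary. The resilience index $s$ of \cite{REWB} corresponds to $f=\lfloor sN\rfloor$. Throughout, $n=2f+1$.

\begin{assumption}\label{as:drift}
There are $\Theta>0$ and a positive sequence $\delta$ with $\delta(t+1)/\delta(t)\to1$ such that
\[
\nrm{\theta^*(0)}\le\Theta,\qquad \nrm{\theta^*(t+1)-\theta^*(t)}\le\delta(t).
\]
\end{assumption}

We write $V(t',t)=\sum_{\tau=t'}^{t-1}\delta(\tau)$. The drift need not decay, and the parameter need not stay bounded. The hypotheses of \cite{REWB} form the \emph{decaying case}: $\delta(t)=(1+t)^{-\theta_1}$ with $\theta_1>0$, and $\nrm{\theta^*(t)}\le\Theta$ for all $t$.

The timing is that of \cite{REWB}. In step $t$, agent $i$
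\begin{enumerate}
\item[$S1$] broadcasts one message to all its out-neighbours;
\item[$S2$] receives the messages of its in-neighbours, knowing the sender of each;
\item[$S3$] reads $y_i(t)$;
\item[$S4$] updates its memory and forms the estimate $x_i(t+1)$.
\end{enumerate}
An \emph{algorithm} is any collection of deterministic rules for these actions. The rules may depend on $i,t,\Gamma,f,\Theta$ and $\delta$, and memory is unlimited. In a \emph{$b$-bit algorithm} all messages lie in $\{0,1\}^b$. By induction on $t$, both $x_i(t)$ and the message of $i$ in step $t$ are functions of
\begin{equation}\label{eq:causal}
\big(y_j(\tau):\ j\in[N],\ \tau\le t-\ell(j,i)\big).
\end{equation}

\subsection{Performance Measure}
A \emph{scenario} is a trajectory together with readings, satisfying \eqref{eq:attack} and Assumption~\ref{as:drift}. The worst-case error and the \emph{tracking constant} of agent $i$ are
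\[
e_i(t)=\sup_{\text{scenarios}}\nrm{x_i(t)-\theta^*(t)},\qquad
\kappa_i=\limsup_{t\to\infty}\frac{e_i(t)}{\delta(t)} .
\]
In the decaying case, $\kappa_i<\infty$ means that the error is $O(t^{-\theta_1})$. This implies the conclusion of \cite[Theorem 1]{REWB} for all $\delta_1<\theta_1$ at once.

\section{Results}\label{sec:results}
\subsection{Nearest Sensors}
Agent $i$ sorts all agents $j$, itself included, in lexicographic order of $(d(j,i),j)$. The \emph{rank} $h_i(j)$ is the number of agents that precede $j$ in this order.

\begin{definition}[\textbf{Confirmation Delay}]
Let $S_i=\{j:h_i(j)\le2f\}$. For $0\le a\le 2f$, let $r_i(a)=\ell(j,i)$, where $j$ is the agent of rank $a$. The \emph{confirmation delay} of agent $i$ is $r_i=r_i(2f)$.
\end{definition}

The distances to $i$ take consecutive values. Hence
\[
r_i\le1+\min\{2f,\ \operatorname{diam}\Gamma\}.
\]
The first lemma shows that an agent serves all agents downstream by forwarding only the readings that it needs itself.

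\begin{lemma}\label{lem:rank}
Let $j\ne i$, and let $u$ come just before $i$ on a shortest path from $j$ to $i$. Then $\ell(j,u)=\ell(j,i)-1$ and $h_u(j)\le h_i(j)$. In particular, $j\in S_i$ implies $j\in S_u$.
\end{lemma}

Given a list of $n$ points, assign to each the radius of the smallest closed ball centred at it that contains $f+1$ entries of the list. Let $\sel$ return the first point of least radius.

\begin{lemma}\label{lem:sel}
If at least $f+1$ of the $n$ points lie within $\sigma\ge0$ of $\theta$, then $\sel$ returns a point within $3\sigma$ of $\theta$.
\end{lemma}

\subsection{Algorithm}
With unlimited messages we use the Nearest Majority (NM) algorithm. Since the attacked set moves, it compares only readings taken at the same instant.

\begin{algorithm}[h]
\caption{NM, for agent $i$}
\textbf{Given}: $S_i$, and for each $j\in S_i$ the latency $\ell(j,i)$\\
\textbf{Initialize}: $x_i(t)=0$ for $t<r_i$\\
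\textbf{for} $t=0,1,\dots$ \textbf{do}
\begin{itemize}
\item \textbf{broadcast} $y_j(t-\ell(j,i))$ for all $j\in S_i$ with $\ell(j,i)\le t$
\item \textbf{store} the received readings of agents in $S_i$, and $y_i(t)$
\item \textbf{if} $t+1\ge r_i$, \textbf{set}\\ $x_i(t+1)=\sel\big(y_j(t+1-r_i):j\in S_i\big)$
\end{itemize}
\textbf{end for}
\end{algorithm}

NM sends $n$ vectors per step and uses neither $\Theta$ nor $\delta$. To send few bits, an agent cannot simply encode the increments of its readings, because any earlier reading may have been spoofed. We use a code in which only the \emph{receiver} needs a reference point.

\begin{lemma}\label{lem:code}
Let $\epsilon,R>0$, and let $q\ge M\log_2(5+4/\epsilon)$ be an integer. There are maps $\enc_R:\R^M\to\{0,1\}^q$ and $\dec_R:\{0,1\}^q\times\R^M\to\R^M$ such that
\[
\nrm{y-z}\le R\ \Longrightarrow\ \nrm{\dec_R(\enc_R(y),z)-y}\le\epsilon R .
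\]
\end{lemma}

The \emph{quantised NM algorithm} has a sampling period $L$ and an accuracy $\epsilon\le1/6$. All agents use the ranges
\begin{equation}\label{eq:range}
R_0=\Theta,\qquad R_{k+1}=3\epsilon R_k+V(kL,(k+1)L).
\end{equation}
Agent $j$ forms the word $w_j(k)=\enc_{R_k}(y_j(kL))$. The words are forwarded by one of the two schedules in Appendix~\ref{app:bits}. Starting from $z_i(-1)=0$, agent $i$ computes
\begin{equation}\label{eq:z}
z_i(k)=\sel\big(\dec_{R_k}(w_j(k),z_i(k-1)):j\in S_i\big).
\end{equation}

\begin{lemma}\label{lem:track}
Suppose that agent $i$ can form $z_i(k)$ before step $kL+D_i$, for every $k$. For $t\ge D_i$, let $x_i(t)=z_i(k)$ with $k=\lfloor(t-D_i)/L\rfloor$. Then
\begin{align}
e_i(t)&\le3\epsilon R_k+V(kL,t),\label{eq:finite}\\
\kappa_i&\le D_i+L-1+\frac{3\epsilon L}{1-3\epsilon}.\label{eq:kappa}
\end{align}
\end{lemma}

The delay $D_i$ does not enter \eqref{eq:range}, so the same short word serves near and distant receivers. Lemmas~\ref{lem:rank}--\ref{lem:track} are proved in Appendix~\ref{app:lemmas}.

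\subsection{Main Results}
Assumptions~\ref{as:graph} and~\ref{as:drift} and the attack model \eqref{eq:attack} are in force in all the statements below.

\begin{theorem}\label{thm:exact}
For every agent $i$ and every $t\ge r_i$, the NM algorithm gives $x_i(t)=\theta^*(t-r_i)$, and it attains
\begin{equation}\label{eq:exact}
\min_{\text{algorithms}}e_i(t)=V(t-r_i,t).
\end{equation}
In the decaying case, NM satisfies
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\,(t+1)^{\theta_1}\nrm{x_i(t)-\theta^*(t)}\le r_i
\end{equation}
in every scenario. Conversely, for every algorithm and every agent $i$, there is a scenario of the decaying case in which this upper limit is at least $r_i$.
\end{theorem}

For $b$-bit algorithms the relevant quantity is
\[
\varrho=\frac{b}{(2f+1)M}.
\]

\begin{theorem}\label{thm:bits}
(i) For every $b\ge1$ there is a $b$-bit algorithm with
\[
\kappa_i\le11\,r_i+\frac{100}{\varrho}\qquad\text{for all } i .
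\]
(ii) For every $b\ge2f+1$ there is a $b$-bit algorithm with
\[
\kappa_i\le r_i+\frac{112}{2^{\varrho/2}-1}\qquad\text{for all } i .
\]
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $f\ge40$, $b\ge M$ and $3\le r\le f/4$ be integers. There is a strongly connected digraph with $N>2f$ on which every $b$-bit algorithm has an agent $i$ with $r_i=r$ and
\[
\kappa_i\ge r+\frac{1}{32\,(2^{120\varrho}-1)} .
\]
This also holds in the decaying case, and when the attacked set is fixed in time.
\end{theorem}

The three theorems are proved in Appendices~\ref{app:exact}, \ref{app:bits} and~\ref{app:converse}. We have not optimised the numerical constants in the last two.

\begin{remark}
For $\varrho\le1/120$, the excess over $r$ in Theorem~\ref{thm:converse} is at least $1/(3840\varrho)$. For larger $\varrho$ we have $1/\varrho\le40r$. So in the stated range, the best guarantee in terms of $r_i,f,M,b$ has order $r_i+fM/b$. If also $b\ge2f+1$, the excess over $r_i$ has the same form in both bounds. The converse concerns the worst digraph, and the one we construct has size at least exponential in $f$. Particular digraphs can do better.
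\end{remark}

\begin{remark}
The algorithms of Theorems~\ref{thm:exact} and~\ref{thm:bits} do not depend on good readings being exactly equal. Suppose that good readings are only within $\sigma$ of $\theta^*(t)$. By Lemma~\ref{lem:sel}, NM has error at most $V(t-r_i,t)+3\sigma$, without knowing $\sigma$. In the quantised algorithm, add $\sigma$ to $R_0$ and $4\sigma$ to the right side of the recursion in \eqref{eq:range}. The induction proving Lemma~\ref{lem:track} then gives $\nrm{z_i(k)-\theta^*(kL)}\le3(\epsilon R_k+\sigma)$. Each $R_k$ grows by at most $8\sigma$, so the bound \eqref{eq:finite} grows by at most $7\sigma$.
\end{remark}

\subsection{Further Results}
The term $fM/b$ is caused by one-way links.

\begin{proposition}\label{prop:bidir}
If all links are bidirectional and $b\ge10M+\lceil\log_2(2f+2)\rceil$, there is a $b$-bit algorithm with $\kappa_i\le3r_i$ for all $i$.
\end{proposition}

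At the smallest such $b$, Theorem~\ref{thm:converse} gives digraphs on which some agent has $r_i=3$ and $\kappa_i=\Omega(f/\log f)$.

Often fewer than $f$ sensors are attacked, and the agents do not know how many. The next result says exactly how much they can gain from this.

\begin{proposition}\label{prop:profile}
Fix $i$, $t\ge r_i$ and numbers $E_0,\dots,E_f\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some algorithm has $\nrm{x_i(t)-\theta^*(t)}\le E_a$ for every $0\le a\le f$ and every scenario with $\max_\tau|\mathcal B_\tau|\le a$.
\item[(b)] $E_a+E_{a'}\ge2V(t-r_i(a+a'),t)$ for all $0\le a,a'\le f$.
\end{enumerate}
\end{proposition}

For instance, $E_a=2V(t-r_i(2a),t)$ is always achievable. Not knowing $a$ therefore costs at most a factor $2$.

Finally, the optimal exponent can be had without labels or forwarding. Let $x(t)$ and $y(t)$ have rows $x_i(t)^T$ and $y_i(t)^T$. The REWB recursion is
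\begin{equation}\label{eq:rewb}
x(t+1)=(I-\beta\Lap(t))x(t)+\alpha\,\mathrm{sat}_{\gamma(t)}\big(y(t)-x(t)\big),
\end{equation}
where $\mathrm{sat}_\gamma$ projects each row onto the ball of radius $\gamma$, and $\Lap(t)$ is the Laplacian produced by weight balancing \cite{MO} from positive initial weights. In \cite{REWB} the gains $\alpha,\beta$ decay. We keep them constant, as in \cite{CSIU}, and tie the threshold to the drift.

\begin{proposition}\label{prop:rewb}
In the decaying case there are constants $\alpha,\beta,G>0$ and a time $t_0$ such that \eqref{eq:rewb}, with $\gamma(t)=G\delta(t)$ and $x(t_0)=0$, gives $\nrm{x_i(t)-\theta^*(t)}\le G(1+t)^{-\theta_1}$ for all $i$, all $t\ge t_0$ and all scenarios.
\end{proposition}

The propositions are proved in Appendix~\ref{app:props}.

\section{Examples}\label{sec:ex}
The values in this section are computed from the results above.

The experiment in \cite{REWB} has $N=100$, $f=40$ and $\theta_1=1$, with each link present with probability $1/2$. For the step sizes used there, the guaranteed exponent is $\alpha_1-\beta_1=0.065$. With independent links, the diameter exceeds $2$ with probability at most $9900\,(3/4)^{98}<10^{-8}$. Outside this event $r_i\le3$, and NM has error at most $3/(t-2)$ for all $t\ge3$.

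On a directed ring, $r_i=2f+1$, the largest possible value. On a bidirectional ring, $r_i=f+1$. On a sufficiently large bidirectional square torus, $r_i$ is the least $r$ with $r(r-1)\ge f$.

Now let $\delta$ be constant. On the directed ring $r_i(a)=a+1$, so $E_a=(2a+1)\delta$ satisfies Proposition~\ref{prop:profile}(b) with equality. One algorithm is then optimal for all attack sizes. On the complete digraph, the separate optima for $a=0$ and $a=f$ are $\delta$ and $2\delta$. They cannot both be attained, since $E_0+E_f\ge4\delta$ is necessary.

\section{Conclusion}\label{sec:con}
When unattacked sensors are exact, the least possible error of an agent is the drift accumulated while $2f+1$ simultaneous readings travel to it. With known bounds on the parameter and its drift, one bit per step preserves the order of this error in time. On the worst digraphs, however, the attack divides the useful bit rate of deterministic algorithms by a factor of order $f$. We leave open the optimal bit rate for randomised algorithms, for $b<M$, and for digraphs of size polynomial in $f$.

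\appendices
\section{}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The identity for $\ell$ holds because a subpath of a shortest path is shortest. Suppose that $j'$ precedes $j$ in the order of $u$. Then, lexicographically,
\begin{align*}
(d(j',i),j')&\le(d(j',u)+1,j')\\
&<(d(j,u)+1,j)=(d(j,i),j).
\end{align*}
So $j'$ also precedes $j$ in the order of $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sel}]
Each listed point within $\sigma$ of $\theta$ has radius at most $2\sigma$. Hence the selected point has $f+1$ entries within distance $2\sigma$. The list has only $2f+1$ entries, so one of these lies within $\sigma$ of $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
By scaling, take $R=1$. Let $\Lambda\subset\R^M$ be a maximal set with pairwise distances greater than $\epsilon$. It is countable, and every point of $\R^M$ is within $\epsilon$ of it. The balls of radius $\epsilon/2$ about its points are disjoint. Comparing volumes, a ball of radius $2+2\epsilon$ contains at most $(5+4/\epsilon)^M\le2^q$ points of $\Lambda$. We can therefore colour $\Lambda$ greedily with $q$-bit words, so that distinct points at distance at most $2+2\epsilon$ get different colours.

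Let $\enc_1(y)$ be the colour of a point $\hat y\in\Lambda$ within $\epsilon$ of $y$. At most one point of colour $w$ lies within $1+\epsilon$ of $z$. Let $\dec_1(w,z)$ be that point, or $z$ if there is none. If $\nrm{y-z}\le1$, the decoder returns $\hat y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Suppose that $\nrm{z_i(k-1)-\theta^*(kL)}\le R_k$, which holds for $k=0$. At least $f+1$ members of $S_i$ are good at time $kL$. By Lemma~\ref{lem:code}, their words decode to points within $\epsilon R_k$ of $\theta^*(kL)$. Lemma~\ref{lem:sel} gives
\[
\nrm{z_i(k)-\theta^*(kL)}\le3\epsilon R_k .
\]
By \eqref{eq:range}, the supposition then holds for $k+1$. This proves \eqref{eq:finite}.

Since $\delta(t+1)/\delta(t)\to1$, the ratios $g_k=R_k/\delta(kL)$ satisfy $g_{k+1}=(3\epsilon+o(1))g_k+L+o(1)$. As $3\epsilon<1$, they converge to $L/(1-3\epsilon)$. Also $t-kL\le D_i+L-1$. Dividing \eqref{eq:finite} by $\delta(t)$ gives \eqref{eq:kappa}.
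\end{proof}

\section{}\label{app:exact}
\begin{lemma}\label{lem:two}
Let $0\le a,a'\le f$, $r=r_i(a+a')$ and $t\ge r$. There are two scenarios, with fixed attacked sets of sizes at most $a$ and $a'$, in which the data \eqref{eq:causal} coincide and the values of $\theta^*(t)$ are $2V(t-r,t)$ apart.
\end{lemma}
\begin{proof}
The set $U=\{j:\ell(j,i)<r\}$ has at most $a+a'$ members. Partition it into $U^+$ and $U^-$, of sizes at most $a$ and $a'$. Fix a unit vector $\omega$. Let $\theta^\pm(\tau)=0$ for $\tau\le t-r$, and
\[
\theta^\pm(\tau)=\pm V(t-r,\min\{\tau,t\})\,\omega\quad\text{for }\tau>t-r .
\]
In the first scenario the parameter is $\theta^+$, and the agents in $U^+$ are made to read $\theta^-$. In the second it is $\theta^-$, and the agents in $U^-$ are made to read $\theta^+$. Every agent in $U$ has the same readings in both. The readings of other agents that occur in \eqref{eq:causal} have $\tau\le t-r$, and are zero in both.
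\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textit{Step 1: The algorithm.} We claim that agent $i$ holds $y_j(\tau)$ before step $\tau+\ell(j,i)$, for all $j\in S_i$. We use induction on $\ell(j,i)$, the case $j=i$ being clear. Otherwise take $u$ as in Lemma~\ref{lem:rank}. Then $j\in S_u$, so $u$ holds $y_j(\tau)$ and broadcasts it in step $\tau+\ell(j,i)-1$. This proves the claim, and NM is well defined.

At least $f+1$ of the readings $y_j(t-r_i)$, $j\in S_i$, equal $\theta^*(t-r_i)$. Lemma~\ref{lem:sel} with $\sigma=0$ gives $x_i(t)=\theta^*(t-r_i)$. Hence $e_i(t)\le V(t-r_i,t)$, and \eqref{eq:rate} follows.

\textit{Step 2: The lower bound.} Apply Lemma~\ref{lem:two} with $a=a'=f$. Any algorithm produces the same $x_i(t)$ in the two scenarios, so its error is at least $V(t-r_i,t)$ in one of them. This proves \eqref{eq:exact}.

\textit{Step 3: A single scenario.} In the decaying case, choose disjoint windows $[t_k-r_i,t_k]$, with $t_k\to\infty$ and $\sum_kV(t_k-r_i,t_k)\le\Theta$. Start at $\theta^*(0)=0$. Between windows, keep the parameter constant and attack no sensor. In window $k$, use the construction of Lemma~\ref{lem:two} translated to the current parameter value. The two continuations have the same past, so they give the same $x_i(t_k)$. Keep one whose error is at least $V(t_k-r_i,t_k)$. The resulting trajectory has norm at most $\Theta$, and $(t_k+1)^{\theta_1}V(t_k-r_i,t_k)\to r_i$.
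\end{proof}

\section{}\label{app:bits}
Both schedules below are fixed in advance, so messages carry no labels or time stamps. We call each of the $b$ bit positions of a message a \emph{lane}. Unused lanes carry zeros.

\begin{proof}[Proof of Theorem~\ref{thm:bits}(i)]
\textit{Step 1: Time scales.} Take $\epsilon=1/6$ and $q=5M$, which Lemma~\ref{lem:code} allows. Put
\[
H_0=\lceil4nq/b\rceil,\qquad H_a=2^aH_0,\qquad c_a=\lceil nq/H_a\rceil
\]
for $0\le a\le A$, where $A$ is the least index with $H_A\ge n$. We run one copy of the quantised algorithm for each $a$, with period $2H_a$, on $c_a$ lanes of its own.

The copies fit into $b$ lanes. If $A=0$, then $c_0\le\lceil b/4\rceil\le b$. If $A\ge1$, then every $H_a<2n\le nq$. Hence $c_a\le2nq/H_a$, and $\sum_ac_a\le4nq/H_0\le b$.

\textit{Step 2: The schedule of one copy.} Write $H=H_a$, $c=c_a$ and $L=2H$. Agent $i$ forwards the words of those $j\in S_i$ with $\ell(j,i)\le H$. It gives bit number $g\in\{0,\dots,q-1\}$ of $w_j(k)$ the position
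\[
\pi=q\,h_i(j)+g<nq\le cH,
\]
and sends it on lane $\pi\bmod c$ in step
\begin{equation}\label{eq:slot}
kL+\ell(j,i)+\lfloor\pi/c\rfloor .
\end{equation}
This step lies strictly between $kL$ and $(k+1)L$, so bits with different $k$ do not collide. Consider two bits with the same $k$ and lane, and with positions $\pi<\pi'$. Then $\lfloor\pi/c\rfloor<\lfloor\pi'/c\rfloor$, and latency is nondecreasing in rank. So they are sent in different steps.

Each bit is available when it is due. For $j=i$, step \eqref{eq:slot} comes after the reading at time $kL$. For $j\ne i$, the agent $u$ of Lemma~\ref{lem:rank} also forwards $j$, with smaller latency and no larger position. It therefore sends the bit in an earlier step.

\textit{Step 3: The error.} Agent $i$ takes its estimate from the first copy with $H\ge r_i$, which exists because $r_i\le n$. In that copy it forwards all of $S_i$, so Lemma~\ref{lem:track} applies with $D_i=r_i+H-1$. This gives $\kappa_i\le r_i+5H$. Finally,
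\[
H\le\max\{2r_i,H_0\}\le2r_i+20/\varrho. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}(ii)]
Put $c=\lfloor b/n\rfloor\ge b/(2n)$, and
\[
L=\lceil10/\varrho\rceil,\qquad q=cL,\qquad \epsilon=\frac4{2^{\varrho L/2}-5}\le\frac4{27}.
\]
Then $q\ge M\varrho L/2=M\log_2(5+4/\epsilon)$, as Lemma~\ref{lem:code} requires.

Cut each word into $L$ pieces of $c$ bits. For $j\in S_i$, agent $i$ sends piece number $g\in\{0,\dots,L-1\}$ of $w_j(k)$ in step $kL+\ell(j,i)+g$. It sends at most one piece per source in each step, and hence at most $nc\le b$ bits. For $j\ne i$, Lemma~\ref{lem:rank} shows that it received the piece one step earlier. Lemma~\ref{lem:track} with $D_i=r_i+L-1$ gives
\[
\kappa_i-r_i\le2(L-1)+\frac{12L}{2^{\varrho L/2}-17}.
\]
If $\varrho\ge10$, then $L=1$, and the right side is at most $25/(2^{\varrho/2}-1)$. If $\varrho<10$, then $L-1<10/\varrho$ and $L<20/\varrho$, so the right side is at most $36/\varrho$. In this range $2^{\varrho/2}-1\le3.1\varrho$ by convexity, and $36\cdot3.1<112$.
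\end{proof}

\section{}\label{app:converse}
In the construction below, a relay hears more values than it can report, so it confuses two of its inputs. Among sufficiently many relays, several make the same confusion and have almost all their sensors in common. The adversary attacks the common sensors, paying for each only once. This hides more than $2f$ good sensors from an agent that listens to those relays.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\textit{Step 1: Parameters.} Let
\begin{gather*}
p=\lfloor f/4\rfloor,\qquad m=\lfloor f/20\rfloor\ge2,\qquad\lambda=\frac b{mM},\\
T=\lceil1/\lambda\rceil,\qquad\eta=2^{-2T\lambda}.
\end{gather*}
Since $b\ge M$, we have $T\le m$. Since $f\ge40$, we have $9p\ge n$ and $n\le40m+39\le60m$. The latter gives $\lambda\le60\varrho$.

Let $\Sigma$ be a maximal subset of the closed unit ball of $\R^M$ with pairwise distances greater than $\eta$. The balls of radius $\eta$ about its points cover the unit ball, so $|\Sigma|\ge\eta^{-M}$. Thus
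\begin{equation}\label{eq:count}
|\Sigma|^m\ge2^{2Tb}>2^{Tb}.
\end{equation}
Put $K=p|\Sigma|^{2m}$.

\textit{Step 2: The digraph.} We say that an agent \emph{hears} its in-neighbours. The digraph has the following agents and no other links.
\begin{itemize}
\item For each $a\in[m]$ and $z\in[K]$, a \emph{block} $G_{a,z}$ of nine agents.
\item For each $(z_1,\dots,z_m)\in[K]^m$, a \emph{relay} that hears all agents of $G_{1,z_1},\dots,G_{m,z_m}$.
\item For each set $P$ of $p$ relays on a common axis-parallel line of $[K]^m$, a \emph{chain}, which is a directed path of $r-2$ new agents. Its first agent hears the relays in $P$. Its last agent is the \emph{terminal} $v_P$.
\item A \emph{return path} $o_T\to\dots\to o_1$. Agent $o_T$ hears all terminals, and all block agents hear $o_1$.
\end{itemize}
Every block feeds a relay and every relay feeds a chain, so the digraph is strongly connected.

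The agents with latency less than $r$ to $v_P$ are those of its chain and the relays in $P$. There are $r-2+p\le2f$ of them. At least $9p\ge n$ block agents have latency $r$. Hence $r_{v_P}=r$ and $N>2f$.

\textit{Step 3: Every relay confuses two inputs.} Fix a $b$-bit algorithm and a time $t\ge r+T$. Put $t_1=t-r$ and $t_0=t_1-T$. Call an array of readings \emph{quiet} if all readings up to time $t_0$ are zero and the return path always reads zero. (The rules of an algorithm are defined on all arrays, whether or not these come from a scenario.) Every agent off the return path has latency at least $T+1$ to $o_1$. By \eqref{eq:causal}, the messages of $o_1$ up to step $t_1$ are the same for all quiet arrays.

Say that a block \emph{plays} $\xi\in\Sigma$ if its agents read $V(t_0,\tau)\xi$ for $t_0\le\tau\le t_1$. In a quiet array, the messages of such a block up to step $t_1+1$ are determined by $\xi$.

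Fix a relay. Consider quiet arrays in which it always reads zero and its blocks play $\boldsymbol\xi=(\xi_1,\dots,\xi_m)\in\Sigma^m$. Its messages up to step $t_1+2$ are a function of $\boldsymbol\xi$ alone. By \eqref{eq:causal}, those up to step $t_0+2$ do not depend on $\boldsymbol\xi$. So this function takes at most $2^{Tb}$ values. By \eqref{eq:count}, it agrees on some $\boldsymbol\xi\ne\boldsymbol\xi'$. Colour the relay with one such ordered pair.

\textit{Step 4: Aligned confusions.} There are at most $|\Sigma|^{2m}$ colours. Some colour $(\boldsymbol\xi,\boldsymbol\xi')$ is therefore given to at least $K^m/|\Sigma|^{2m}=pK^{m-1}$ relays. Choose $a$ with $\xi_a\ne\xi'_a$. The $K^{m-1}$ lines in direction $a$ partition the relays, so one of them contains a set $P$ of $p$ relays of this colour. These relays share one block for each index $a'\ne a$. Their $p$ blocks of index $a$ are distinct.

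\textit{Step 5: Two scenarios.} Let $\omega=(\xi_a-\xi'_a)/\nrm{\xi_a-\xi'_a}$. In the first scenario the parameter is zero up to time $t_0$, is constant after time $t$, and in between equals
\[
\theta^*(\tau)=\begin{cases}V(t_0,\tau)\,\xi_a,&t_0\le\tau\le t_1,\\ V(t_0,t_1)\,\xi_a+V(t_1,\tau)\,\omega,&t_1\le\tau\le t.\end{cases}
\]
The adversary makes the return path, the relays in $P$ and the chain of $P$ read zero at all times. It makes the shared block of index $a'$ play $\xi_{a'}$, and read zero outside $[t_0,t_1]$. The number of attacked agents is
\[
T+p+(r-2)+9(m-1)\le10m+f/2\le f .
\]
The blocks of index $a$ are good, so they play $\xi_a$. The second scenario is defined in the same way, with $\boldsymbol\xi'$ and $-\omega$ in place of $\boldsymbol\xi$ and $\omega$.

Both arrays are quiet. By the choice of colour, each relay in $P$ sends the same messages up to step $t_1+2$ in both. The $k$-th agent of the chain therefore has the same messages and estimates up to time $t_1+2+k$. Taking $k=r-2$ shows that $x_{v_P}(t)$ is the same in both scenarios. The two values of $\theta^*(t)$ are $V(t_0,t_1)\nrm{\xi_a-\xi'_a}+2V(t_1,t)$ apart. Hence
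\[
e_{v_P}(t)\ge V(t-r,t)+\tfrac\eta2V(t-r-T,t-r).
\]
Both trajectories have norm at most $V(t_0,t)$. In the decaying case this is at most $\Theta$ for large $t$.

\textit{Step 6: The constant.} There are finitely many terminals, so one terminal $i$ satisfies the last inequality for infinitely many $t$. For it, $\kappa_i\ge r+T\eta/2$.

If $\lambda\ge1$, then $T=1$ and $T\eta/2=2^{-2\lambda}/2$. If $\lambda<1$, then $1\le T\lambda\le2$, so $T\eta/2\ge1/(32\lambda)$; moreover $\lambda\le2^{2\lambda}-1$. In both cases
\[
\frac{T\eta}2\ge\frac1{32\,(2^{2\lambda}-1)}\ge\frac1{32\,(2^{120\varrho}-1)} . \qedhere
\]
\end{proof}

\section{}\label{app:props}
\begin{proof}[Proof of Proposition~\ref{prop:bidir}]
Take $L=1$, $\epsilon=1/6$ and $q=5M$. All agents that are good at time $k$ form the same word $w^*(k)$. Then \eqref{eq:z} equals $\dec_{R_k}(w^*(k),z_i(k-1))$, so it suffices to deliver $w^*(k)$.

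Scan the agents in nondecreasing order of $r_i$. Declare $c$ a \emph{centre} if $S_c$ is disjoint from the sets of all earlier centres. Every $i$ then has a centre $c$ with $r_c\le r_i$ and $S_c\cap S_i\ne\emptyset$. Distances are symmetric, so $d(c,i)\le r_c+r_i-2$. Therefore
\[
D_i:=\min_{\text{centres }c}\big(r_c+d(c,i)\big)\le3r_i-2 .
\]

Shortest paths to $c$ from members of $S_c$ stay in $S_c$. Fix a tree of such paths for each centre; these trees are disjoint. On each we use the cancellation rule of Boyer and Moore \cite{BM}. Agent $u$ pools $w_u(k)$ with the words reported by its children, and deletes pairs of unequal words for as long as possible. At most $n$ copies of a single word remain. If $u\ne c$, it reports that word and the count in step $k+r_c-d(u,c)\ge k+1$. Deleting an unequal pair preserves a strict majority. So the word left at $c$ is $w^*(k)$, and $c$ holds it before step $k+r_c$.

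In addition, every agent $i$ broadcasts $w^*(k)$ in step $k+D_i$. It holds the word by then, because either it is a centre with $D_i=r_i$, or it has a neighbour $u$ with $D_u\le D_i-1$. Each message has $2q+\lceil\log_2(n+1)\rceil\le b$ bits. Lemma~\ref{lem:track} gives $\kappa_i\le D_i+1\le3r_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
Lemma~\ref{lem:two} shows that (a) implies (b). Assume (b), and forward readings as in NM. Before step $t$, agent $i$ holds $y_j(\tau)$ for all $j\in S_i$ and $\tau\le t-\ell(j,i)$.

For $0\le a\le f$, call $(\vartheta,a)$ \emph{consistent} if the trajectory $\vartheta$ obeys Assumption~\ref{as:drift} and, at each time, disagrees with at most $a$ of these readings. Let $(\vartheta,a)$ and $(\vartheta',a')$ be consistent, and let $\tau\le t-r_i(a+a')$. The agent holds at least $a+a'+1$ readings of time $\tau$. One of them agrees with both trajectories, so $\vartheta(\tau)=\vartheta'(\tau)$.

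Regard each trajectory as a function of the clock $V(0,\tau)$. Interpolate linearly, and extend it as a constant to negative clock values. It is then $1$-Lipschitz. As in Lepski's method \cite{Lep}, the agent takes the most optimistic explanation of its data, namely a consistent pair $(\vartheta',a')$ with least $E_{a'}$. It outputs the value of $\vartheta'$ at clock $V(0,t)-E_{a'}$, or zero if there is no consistent pair.

Suppose that at most $a$ sensors are attacked at each step. Then $(\theta^*,a)$ is consistent, so $E_{a'}\le E_a$. Put $D=V(t-r_i(a+a'),t)$. The curves $\theta^*$ and $\vartheta'$ coincide up to clock $V(0,t)-D$. If $E_{a'}\ge D$, the output lies on the true curve, and the error is at most $E_{a'}\le E_a$. Otherwise we compare both curves with their common value at clock $V(0,t)-D$. The error is then at most $(D-E_{a'})+D$, which is at most $E_a$ by (b).
\end{proof}

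\begin{proof}[Proof of Proposition~\ref{prop:rewb}]
We use the following facts about weight balancing, from \cite{MO} and \cite[Section III-A and Appendix A]{REWB}. First, $\one^T\Lap(t)=0$. Second, $\nrm{\Lap(t)-\Lap_\infty}\le C\zeta^t$ for some $C>0$ and $\zeta\in(0,1)$. Here $\Lap_\infty$ is a Laplacian of $\Gamma$ with positive edge weights and zero row and column sums.

By strong connectivity, $v^T\Lap_\infty v>0$ for nonzero $v\perp\one$. With $J=I-\one\one^T/N$, we can thus fix $\beta>0$ so small that $\mu=\nrm{J-\beta\Lap_\infty}<1$. Put
\[
\varepsilon=\frac{1-2f/N}4,\qquad\alpha=\frac{(1-\mu)\varepsilon}{2\sqrt N},
\]
and require $G\ge1/(\alpha\varepsilon)$, so that $G\ge1$. Let $\tilde x=Jx$ and $\bar e=x^T\one/N-\theta^*$. We show by induction that
\begin{equation}\label{eq:ind}
\nrm{\tilde x(t)}_F\le\varepsilon\gamma(t),\qquad\nrm{\bar e(t)}\le(1-\varepsilon)\gamma(t).
\end{equation}
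These bounds imply $\nrm{x_i(t)-\theta^*(t)}\le\gamma(t)$, which is the claim.

Assume \eqref{eq:ind} at time $t$. Then no good innovation is saturated. Averaging \eqref{eq:rewb}, with $s_t=|\mathcal B_t|/N$, gives
\begin{align*}
\frac{\nrm{\bar e(t+1)}}{\gamma(t)}&\le\big(1-\alpha(1-s_t)\big)(1-\varepsilon)\\
&\qquad+\alpha(1-s_t)\varepsilon+\alpha s_t+1/G\\
&\le1-\varepsilon-\alpha(1-2s_t-2\varepsilon)+\alpha\varepsilon\\
&\le1-\varepsilon-\alpha\varepsilon .
\end{align*}
Multiplying \eqref{eq:rewb} by $J$ gives
\begin{align*}
\tilde x(t+1)={}&(J-\beta\Lap_\infty)\tilde x(t)-\beta(\Lap(t)-\Lap_\infty)x(t)\\
&+\alpha J\,\mathrm{sat}_{\gamma(t)}(y(t)-x(t)).
\end{align*}
Since $\nrm{x(t)}_F\le\sqrt N(\Theta+\gamma(t))$, we obtain
\[
\frac{\nrm{\tilde x(t+1)}_F}{\gamma(t)}\le\frac{1+\mu}2\,\varepsilon+\beta C\sqrt N\zeta^t\big(1+\Theta(1+t)^{\theta_1}\big).
\]
The last term tends to $0$, and $\gamma(t+1)/\gamma(t)\to1$. Neither quantity depends on $G$. So there is a $t_0$, independent of $G$ and of the scenario, such that for $t\ge t_0$ the two estimates imply \eqref{eq:ind} at time $t+1$. Finally, take $G$ so large that $(1-\varepsilon)\gamma(t_0)\ge\Theta$. Then \eqref{eq:ind} holds at $t_0$.
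\end{proof}

\begin{thebibliography}{99}
\bibitem{SIU} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed estimation: Sensor attacks,'' \emph{IEEE Trans. Autom. Control}, 2019. arXiv:1709.06156.
\bibitem{CSIU} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed estimation: Exponential convergence under sensor attacks,'' in \emph{Proc. IEEE CDC}, 2018.
\bibitem{SAGE} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed parameter estimation with heterogeneous data,'' \emph{IEEE Trans. Signal Process.}, 2019. arXiv:1812.08902.
\bibitem{He} X. He, X. Ren, H. Sandberg, and K. H. Johansson, ``How to secure distributed filters under sensor attacks,'' \emph{IEEE Trans. Autom. Control}, 2022. arXiv:2004.05409.
\bibitem{Mao} Y. Mao and P. Tabuada, ``Decentralized secure state-tracking in multiagent systems,'' \emph{IEEE Trans. Autom. Control}, pp. 4053--4064, 2023.
\bibitem{Mitra} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' arXiv:2001.07006.
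\bibitem{REWB} S. Bhattacharyya, K. Rokade, and R. K. Kalaimani, ``Distributed estimation over directed graphs resilient to sensor spoofing,'' \emph{IEEE Trans. Control Netw. Syst.}, 2023. arXiv:2104.04680.
\bibitem{Fawzi} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, 2014.
\bibitem{LP} C. Lenzen and D. Peleg, ``Efficient distributed source detection with limited bandwidth,'' in \emph{Proc. ACM PODC}, 2013.
\bibitem{Wit} H. S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, 1976.
\bibitem{Davies} P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, ``New bounds for distributed mean estimation and variance reduction,'' in \emph{Proc. ICLR}, 2021.
\bibitem{TM} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, 2004.
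\bibitem{HS} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{AMS} N. Alon, Y. Matias, and M. Szegedy, ``The space complexity of approximating the frequency moments,'' \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem{MO} A. Makhdoumi and A. Ozdaglar, ``Graph balancing for distributed subgradient methods over directed graphs,'' in \emph{Proc. IEEE CDC}, 2015.
\bibitem{BM} R. S. Boyer and J. S. Moore, ``MJRTY: A fast majority vote algorithm,'' in \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991.
\bibitem{Lep} O. V. Lepski, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol. 35, 1990.
\end{thebibliography}

\end{document}
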